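\documentclass[12pt]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tO}{\widetilde O}
\newcommand{\tU}{\widetilde U}
\newcommand{\one}{\mathbf{1}}

\title[Portfolio insurance under small jumps]
{The sharp duality gap of option based portfolio insurance under small jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how closely portfolio insurance priced under one martingale measure can approximate the optimal investment, consumption and life insurance problem with an American capital guarantee. The market is a jump-diffusion with stochastic volatility, a constant Sharpe ratio and downward jumps of order $\eps\to0$. Utility is of power type, the floor is deterministic and vanishes at maturity, and income is positive after the floor has been funded. Among the measures that attribute at most a share $\chi\in(0,1]$ of the equity premium to jumps, the smallest duality gap is $(\kappa(1)-\kappa(\chi))\mathcal K\eps^2+o(\eps^2)$. Here $\mathcal K>0$ does not depend on the jump intensity, and $\kappa$ is an explicit, strictly increasing function that depends on no parameter of the model. The measure used by Guambe and Kufakunesu leaves the gap with the full constant $\kappa(1)=0.5914\ldots$. We also construct strategies in the traded assets that are optimal up to $o(\eps^2)$.
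\end{abstract}

\maketitle

\section{Introduction}

Life insurance entered the consumption-investment problem of Merton \cite{Merton} through the work of Richard \cite{Richard}. In a complete market, the effect of an exogenous floor on wealth is well understood (He and Pag\`es \cite{HP}, El Karoui and Jeanblanc-Picqu\'e \cite{EJ}, El Karoui {\it et al.} \cite{EJL}, Kronborg and Steffensen \cite{KS}). The investor holds a multiple of the unrestricted optimal portfolio together with an American put on it, and raises the multiple whenever the floor is reached. This is option based portfolio insurance (OBPI).

Guambe and Kufakunesu \cite{GK} carry this construction to an incomplete jump-diffusion market. They consider martingale measures $\QQ^\psi$ that multiply the jump intensity by a bounded process $\psi$, select $\hat\psi$ in the unrestricted problem, and price the put under $\QQ^{\hat\psi}$. Their test of admissibility \cite[(2.22)]{GK} is a martingale condition under this one measure, although the put is not among the traded assets. The value $V^\psi$ obtained with such a test is therefore an upper bound for the value $V$ that the policyholder can reach. We ask how large the gap $V^\psi-V$ is, and how much of it a better choice of $\psi$ can remove.

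We answer both questions for small downward jumps, of order $\eps$, with the mean and the variance of returns held fixed. We assume power utility, a constant Sharpe ratio, a deterministic floor that vanishes at maturity, and positive income net of the cost of funding the floor. This covers the first of the two guarantees in \cite[Section 4]{GK} when labor income is positive. It does not cover the second, which depends on past contributions. The volatility and the jump size may depend on an unhedgeable factor. Let $\chi^\psi$ be the share of the equity premium that $\QQ^\psi$ attributes to jump risk. Theorem \ref{main} states that, for $0<\chi\le1$,
\begin{align*}
V_\eps&=V_0-\kappa(1)\mathcal K\eps^2+o(\eps^2),\\
\inf_{\chi^\psi\le\chi}V^\psi_\eps-V_\eps&=\bigl(\kappa(1)-\kappa(\chi)\bigr)\mathcal K\eps^2+o(\eps^2).
\end{align*}
The coefficient $\mathcal K>0$ is an expectation along the optimal strategy without jumps. The function $\kappa$ is universal. It increases strictly from $\kappa(0)=0$ to
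\begin{equation}\label{kappa1}
\kappa(1)=\frac{2z_*-1}{z_*^2}=0.5914\ldots,\qquad\text{where}\quad z_*e^{z_*}E_1(z_*)=\frac12,\quad E_1(z)=\int_z^\infty\frac{e^{-s}}s\,ds .
\end{equation}
The measure of \cite{GK} leaves the whole gap $\kappa(1)\mathcal K\eps^2$, and no $\psi$ of size $o(1/\eps)$ does better. A gap of order $\eps^2$ remains under every cap $\chi<1$. The leading term does not depend on the jump intensity, so making the jumps rare does not reduce it.

The closest general result is due to Mostovyi and S\^irbu \cite{MS}. They prove duality for the no-borrowing problem in semimartingale markets, and approximate the dual elements by products of martingale densities and decreasing processes. This does not say which densities are needed, or how large the error is for a given class of them. The effect of replacing jumps by a diffusion has been studied without a guarantee by Cvitani\'c {\it et al.} \cite{CPZ} and Ascheberg {\it et al.} \cite{ABKS}. In that setting, with constant coefficients and two moments matched, a Taylor expansion of Merton's formula gives an effect of order $\eps^3$ only.

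Several ideas used below are known. That jumps limit leverage, however rare they are, was observed by Liu {\it et al.} \cite{LLP}; see Cont and Tankov \cite{CT} for gap risk in portfolio insurance. Grossman and Vila \cite{GV} study a leverage limit combined with a floor. Our dual control is of the type introduced by Cvitani\'c and Karatzas \cite{CK}, and our use of a corrector follows the homogenization approach of Soner and Touzi \cite{ST}. The answer can be read as a shift of the floor, in analogy with the continuity correction of Broadie {\it et al.} \cite{BGK}. We have not found the function $\kappa$ or the two expansions in the literature.

Section 2 sets up the model and the two value functions. Section 3 gives the estimates that we need for the problem without jumps. Section 4 constructs matching primal and dual bounds and proves the main theorem. Section 5 concludes.

\section{The Financial Model}

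Let $W_1,W_2$ be independent Brownian motions and $N$ an independent Poisson process with constant intensity $\lambda>0$, with their usual filtration on $[0,T]$. Put $\tilde N(t)=N(t)-\lambda t$. As in \cite{GK}, there are a bank account with rate $r(t)$, a non-tradable factor $Z$ and a stock $S$:
\[
dZ=\eta(Z)dt+dW_1,\qquad dS=S_-\bigl[\alpha\,dt+\beta\,dW_1+\sigma\,dW_2+\gamma\,dN\bigr].
\]
Here $\eta$ is Lipschitz and $\alpha,\beta,\sigma,\gamma$ are functions of $(t,Z(t))$. A correlation between $W_1$ and $W_2$ can be absorbed in $\beta$ and $\sigma$. We consider a family of such markets, indexed by a small $\eps\ge0$.

\begin{itemize}
\item[${\bf(A_1)}$] There are a constant $\theta>0$ and bounded Lipschitz functions $\beta_0,\sigma_0,j$ of $(t,z)$, with $v:=(\beta_0^2+\sigma_0^2)^{1/2}>0$ and $\inf j>0$, such that
\[
\gamma=-\eps jv,\quad(\beta,\sigma)=\varsigma\,(\beta_0,\sigma_0),\quad\varsigma:=\sqrt{1-\lambda\eps^2j^2},\quad\alpha+\lambda\gamma-r=\theta v .
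\]
\end{itemize}
We write $j(t)$ for $j(t,Z(t))$. With the Brownian motion $W=\int(\beta_0dW_1+\sigma_0dW_2)/v$,
\[
dS/S_--r\,dt=v(\theta\,dt+dM),\qquad dM:=\varsigma\,dW-\eps j\,d\tilde N,\qquad\langle M\rangle(t)=t .
\]
Thus the total volatility $v$ and the Sharpe ratio $\theta$ do not depend on $\eps$.

The policyholder has force of mortality $\mu\ge0$, time preference $\rho$ and labor income $\ell$. She chooses the consumption rate $c\ge0$, the sum insured $p\ge0$ and the amount $\pi$ held in the stock. Her wealth satisfies
\[
d\mathcal X=[(r+\mu)\mathcal X+\ell-c-\mu p]dt+\pi v(\theta\,dt+dM),\qquad\mathcal X(0)=x_0 .
\]
For a fixed $\delta\in(-\infty,1)\setminus\{0\}$, she maximizes
\[
\frac1\delta\,\E\Bigl[\int_0^Te^{-\int_0^t(\rho+\mu)}\bigl(c^\delta+\mu p^\delta\bigr)dt+e^{-\int_0^T(\rho+\mu)}\mathcal X(T)^\delta\Bigr]
\]
under the guarantee $\mathcal X(t)\ge k(t)$ for all $t\in[0,T]$.

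\begin{itemize}
\item[${\bf(A_2)}$] The functions $r,\rho,\mu,\ell$ are deterministic and Lipschitz. The floor $k$ is deterministic with a Lipschitz derivative, $k(0)<x_0$, $k(T)=0$, and $\ell+(r+\mu)k-\dot k>0$ on $[0,T]$.
\end{itemize}
One example is $k=0$ with $\ell>0$, which is \cite[(4.3)]{GK}. Another is $\ell\ge0$ with $k$ the reserve of a level life annuity payable until $T$.

Put $\Gamma(t)=e^{-\int_0^t(r+\mu)}$ and pass to the discounted quantities
\[
X=\Gamma(\mathcal X-k),\quad q=\Gamma(c+\mu p),\quad u=\Gamma\pi v,\quad l=\Gamma\bigl(\ell+(r+\mu)k-\dot k\bigr).
\]
The guarantee becomes $X\ge0$, where
\begin{equation}\label{wealth}
dX=(l-q)dt+u(\theta\,dt+dM),\qquad X(0)=x:=x_0-k(0)>0 .
\end{equation}
By concavity, a given expenditure $q$ is best divided so that $c=p$. The objective is then
\[
J(q,X)=\E\Bigl[\int_0^TU(t,q(t))dt+U_T(X(T))\Bigr],\quad U(t,q)=\frac{w(t)^{1-\delta}q^\delta}\delta,\quad U_T(x)=\frac{w_T^{1-\delta}x^\delta}\delta .
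\]
Here $w=(1+\mu)\bar w$, $w_T=\bar w(T)$ and $\bar w^{1-\delta}=\Gamma^{-\delta}e^{-\int_0^\cdot(\rho+\mu)}$. Both $w$ and $l$ are positive and Lipschitz. Let $\tU(t,y)=\max_{q>0}[U(t,q)-qy]$, with maximizer $I(t,y)=w(t)y^{-1/(1-\delta)}$, and define $\tU_T$ and $I_T$ in the same way.

For a bounded predictable $\psi>0$, the martingale measure $\QQ^\psi$ of \cite[(2.9)]{GK} has the density process
\begin{equation}\label{density}
\frac{d\Lambda^\psi}{\Lambda^\psi_-}=-\theta^\psi dW+(\psi-1)d\tilde N,\qquad\theta^\psi=\frac{\theta(1-\chi^\psi)}\varsigma,\qquad\chi^\psi=\frac{\lambda\eps j(\psi-1)}\theta .
\end{equation}
The process $\chi^\psi$ is the jump risk premium $\lambda|\gamma|(\psi-1)$ divided by the equity premium $\theta v$. Inequalities for $\chi^\psi$ are meant $dt\otimes d\PP$-almost everywhere.

\begin{definition}
A \emph{plan} consists of a progressive $q\ge0$ with $\int_0^Tq\,dt<\infty$ and an adapted c\`adl\`ag $X\ge0$ with $X(0)=x$. It is \emph{admissible} if \eqref{wealth} holds for a predictable $u$ with $\int_0^Tu^2dt<\infty$. It is \emph{$\psi$-admissible} if $\Sigma:=X+\int_0^\cdot(q-l)dt$ is a local $\QQ^\psi$-supermartingale. The suprema of $J$ over these two classes are denoted by $V_\eps$ and $V_\eps^\psi$.
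\end{definition}

Admissible plans are $\psi$-admissible, so $V_\eps\le V^\psi_\eps$. The next lemma is the standard comparison argument of \cite{HP,EJ}.

\begin{lemma}\label{weak}
Let $Y=y\Lambda^\psi D$, where $y>0$ and $D>0$ is adapted, c\`adl\`ag and nonincreasing with $D(0)=1$. Then
\begin{equation}\label{dualbound}
V^\psi_\eps\le xy+\E\Bigl[\int_0^T\bigl(\tU(t,Y)+lY\bigr)dt+\tU_T(Y(T))\Bigr].
\end{equation}
A plan attains $V_\eps^\psi$ if $q=I(t,Y)$, $X(T)=I_T(Y(T))$, $\int_0^TX\,dD=0$, and $\Sigma$ is a $\QQ^\psi$-martingale with integrable supremum.
\end{lemma}

\begin{proof}
For a $\psi$-admissible plan, $DX+\int D(q-l)dt=x+\int D_-d\Sigma+\int X\,dD$ is a local $\QQ^\psi$-supermartingale bounded from below. Hence
\[
\E\Bigl[Y(T)X(T)+\int_0^TY(q-l)dt\Bigr]\le xy .
\]
Now use $U(t,q)\le\tU(t,Y)+qY$ and its analogue at $T$. Under the additional conditions, all these inequalities are equalities.
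\end{proof}

We call a plan with these additional properties an \emph{OBPI plan for $\psi$}. The construction of \cite{KS,GK} is designed to produce such a plan, with $D=(\varrho/\varrho(0))^{\delta-1}$ and $\varrho$ the multiple of the unrestricted portfolio.

In our notation, the equations \cite[(3.24)]{GK} that link $\hat\psi$ to the unrestricted exposure $\hat u$ per unit of total wealth read
\begin{equation}\label{psihat}
\hat\psi=(1-\eps j\hat u)^{\delta-1},\qquad\theta=(1-\delta)\varsigma^2\hat u+\lambda\eps j(\hat\psi-1).
\end{equation}
The last expression is strictly increasing in $\hat u$, so the solution is unique. By the implicit function theorem, $\hat u=\theta/(1-\delta)+O(\eps^2)$. Therefore, uniformly,
\begin{equation}\label{psiexp}
\hat\psi=1+\theta\eps j+O(\eps^2).
\end{equation}

\section{The problem without jumps}

For $\eps=0$ the form of the solution is known \cite{EJ,KS}. We recall it and prove the estimates near the exercise boundary that are used later. Put $n=\theta/(1-\delta)$ and write marginal utility as $y=e^{-\theta\zeta}$, so that $I(t,y)=w(t)e^{n\zeta}$. Dots and primes denote derivatives in $t$ and $\zeta$. The letter $C$ denotes positive constants that do not depend on $\eps$.

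Let $B$ be a Brownian motion with drift $-\theta/2$, started at $0$, and set
\[
g(t)=\int_t^Tl\,ds,\qquad\mathcal H(t)=\E\Bigl[\int_0^{T-t}w(t+s)e^{nB(s)}ds+w_Te^{nB(T-t)}\Bigr].
\]
The function $\mathcal H$ is positive and Lipschitz, with $\mathcal H(T)=w_T$. The insured surplus is the unrestricted surplus plus an American put:
\[
F(t,\zeta)=\mathcal H(t)e^{n\zeta}-g(t)+\sup_{\tau\le T-t}\E\Bigl[\bigl(g(t+\tau)-\mathcal H(t+\tau)e^{n(\zeta+B(\tau))}\bigr)^+\Bigr].
\]
Since $g(T)=0$, the positive part can be replaced by the factor $\one_{\{\tau<T-t\}}$. Hence
\begin{equation}\label{PQ}
F(t,\zeta)=\sup_{\tau\le T-t}\bigl[e^{n\zeta}P_\tau(t)-Q_\tau(t)\bigr],
\end{equation}
where
\[
P_\tau(t)=\E\Bigl[\int_0^\tau w(t+s)e^{nB(s)}ds+w_Te^{nB(\tau)}\one_{\{\tau=T-t\}}\Bigr],\qquad Q_\tau(t)=\E\int_0^\tau l(t+s)ds .
\]
So $F$ is nonnegative, and it is convex and nondecreasing in $\zeta$. For $t<T$ let $b(t)=\sup\{\zeta:F(t,\zeta)=0\}$.

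We use the following standard facts of optimal stopping (Peskir and Shiryaev \cite[Chapters I and III]{PS}). The function $F$ is continuous, with $F(T,\zeta)=w_Te^{n\zeta}$. The first entry time $\tau^*$ of $\{F=0\}$, capped at $T-t$, is optimal. On $\{t<T,\ \zeta>b(t)\}$, $F$ is $C^{1,2}$ and
\begin{equation}\label{pde}
\dot F+\tfrac12F''-\tfrac\theta2F'+we^{n\zeta}-l=0 .
\end{equation}
Throughout, we write
\[
\Delta=\zeta-b(t),\qquad y_b(t)=e^{-\theta b(t)},\qquad a(t)=l(t)-w(t)e^{nb(t)} .
\]
Thus $a(t)$ is the discounted rate of saving of a policyholder who is at the floor.

\begin{lemma}\label{reg}
For $t<T$ the following hold.
\begin{enumerate}
\item[(a)] $(T-t)/C\le e^{nb(t)}\le C(T-t)$, and $b$ is locally Lipschitz with $|\dot b|\le C/(T-t)$.
\item[(b)] $F$ is $C^1$ and $F'\ge nF$. For $\Delta>0$, $F'+F''+|\dot F|\le C(1+e^{n\zeta})$.
\item[(c)] For $0<\Delta\le1$, $|F''-2a|+|\dot F|\le C\Delta/(T-t)$.
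\item[(d)] $a$ is Lipschitz and $1/C\le a\le C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The upper bound on $b$ follows from $F\ge\mathcal He^{n\zeta}-g$. For the lower bound, note that $g(t+s)\le g(t)e^{-s/C}$ and $\mathcal H(t+s)\ge\mathcal H(t)e^{-Cs}$. With $z=\mathcal H(t)e^{n\zeta}/g(t)$, the put is therefore worth at most
\[
g(t)\sup_\tau\E\bigl[e^{-\tau/C}(1-ze^{nB(\tau)-C\tau})^+\bigr].
\]
This is a perpetual put on a geometric Brownian motion with a positive discount rate. It equals $g(t)(1-z)$ for $z$ below a positive threshold, and then $F=0$.

Next we shift time by $h$, where $|h|\le(T-t)/2$ and $t+h\ge0$. Given $\tau\le T-t$, put $\tilde\tau=\tau\wedge(T-t-h)$ if $h>0$, and $\tilde\tau=\tau+|h|\one_{\{\tau=T-t\}}$ if $h<0$. The functions $\log w$ and $\log l$ are Lipschitz, and $|\log(\mathcal H(T-|h|)/w_T)|\le C|h|$. The Markov property gives
\[
P_{\tilde\tau}(t+h)\ge e^{-C|h|}P_\tau(t),\qquad Q_{\tilde\tau}(t+h)\le e^{C|h|}Q_\tau(t)+C|h|\,\PP(\tau=T-t).
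\]
As $P_\tau$ and $Q_\tau$ are bounded, $|\dot F|\le C(1+e^{n\zeta})$ for $\Delta>0$. Moreover, $\PP(\tau=T-t)\le CQ_\tau(t)/(T-t)$, so \eqref{PQ} yields
\[
F\Bigl(t+h,\zeta+\frac{C|h|}{T-t}\Bigr)\ge F(t,\zeta).
\]
Using both signs of $h$, we obtain the rest of (a), and also
\begin{equation}\label{cone}
|\dot F|\le CF'/(T-t)\qquad\text{for }\Delta>0 .
\end{equation}

For $\Delta>0$, the function $e^{n\zeta}P_{\tau^*}-Q_{\tau^*}$, with $\tau^*$ frozen, touches $F$ from below. Hence $F'=ne^{n\zeta}P_{\tau^*}$, which lies between $nF$ and $Ce^{n\zeta}$. Since $b$ is locally Lipschitz, $\tau^*\to0$ almost surely as $\Delta\downarrow0$, and so $F'\to0$. Equation \eqref{pde} gives the bound on $F''$. It follows that $F'\le C\Delta$ for $\Delta\le1$. Together with \eqref{cone} and \eqref{pde}, this proves (b) and (c).

Convexity and (c) give $a\ge0$. If $a(t)=0$, then \eqref{pde} and \eqref{cone} give $F''\le CF'/(T-t)$ for all $\Delta>0$. Gronwall's inequality would force $F'(t,\cdot)\equiv0$, which is false. Finally, by (a), $a$ is Lipschitz and $a(T-)=l(T)>0$. This proves (d).
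\end{proof}

Fix $\zeta_1>\sup b$. Define $\Phi(t,y)$ by $\Phi_y=-F$, $\Phi(T,\cdot)=\tU_T$, and the requirement that
\begin{equation}\label{dualpde}
\dot\Phi+\tfrac12\theta^2y^2\Phi_{yy}+\tU(t,y)+ly=0
\end{equation}
at $\zeta=\zeta_1$. Since $\theta y\Phi_{yy}=F'$, the $\zeta$-derivative of the left side of \eqref{dualpde} is $\theta y$ times the left side of \eqref{pde}. Thus \eqref{dualpde} holds whenever $\Delta\ge0$. By Lemma \ref{reg}, $\Phi$ is $C^{1,2}$ for $t<T$ and is constant in $y$ for $y\ge y_b(t)$. Moreover, $\Phi$, $\Phi_y$, $\Phi_{yy}$ and the local Lipschitz constant of $\Phi_{yy}$ in $y$ are bounded by $Ce^{C|\zeta|}$.

By mollification and Lemma \ref{reg}(b), It\^o's formula applies to $F$ along any jump-diffusion that spends zero time on the curve $\zeta=b(t)$. Let $F(0,\zeta_0)=x$, $y_0=e^{-\theta\zeta_0}$ and
\[
G^0(t)=\zeta_0+W(t)+\tfrac\theta2t,\quad L^0(t)=\sup_{s\le t}\bigl(b(s)-G^0(s)\bigr)^+,\quad\zeta^0=G^0+L^0,\quad Y^0=e^{-\theta\zeta^0}.
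\]
Then $dY^0=-\theta Y^0(dW+dL^0)$. By \eqref{pde}, the processes $X=F(t,\zeta^0)$, $u=F'(t,\zeta^0)$ and $q=I(t,Y^0)$ satisfy \eqref{wealth} with $\eps=0$, and they form an OBPI plan for $\psi=1$. Lemma \ref{weak} and \eqref{dualpde} give
\begin{equation}\label{V0}
V_0=\Phi(0,y_0)+xy_0=\min_{y>0}[\Phi(0,y)+xy].
\end{equation}
The coefficient in our expansions is
\begin{equation}\label{K}
\mathcal K:=\E\int_0^Ta(t)\,j(t)^2\,\theta y_b(t)\,dL^0(t).
\end{equation}
It is finite because $\E\int_0^T\theta y_b\,dL^0\le y_0$. It is positive by Lemma \ref{reg}(a) and (d), and it does not involve $\lambda$.

\section{The restricted control problem with small jumps}

Near the floor, the strategy of Section 3 has $X\approx a\Delta^2$ and $u\approx2a\Delta$. A jump costs $\eps ju$, so it would break the guarantee when $\Delta$ is below about $2\eps j$. We modify the strategy and the pricing measure in this layer.

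\subsection{The boundary layer equation}

For $\chi\in[0,1]$, we replace the parabola $\omega^2$ by a solution of
\begin{equation}\label{cell}
\min_{0\le\nu\le\chi}\Bigl\{\tfrac12(1-\nu)^2\xi'(\omega)+\nu\,\xi(\omega)\Bigr\}=\omega\quad(\omega\ge0),\qquad\xi(0)=0 .
\end{equation}
Where $\xi'>0$, the minimizer is $\nu_0=\chi\wedge(1-\xi/\xi')^+$. We set $\nu_0(0)=\chi$.

\begin{lemma}\label{celllemma}
Equation \eqref{cell} has a convex solution $\xi=\xi_\chi\in C^2[0,\infty)$ with $\xi'\ge2\omega$, with $\xi'(0)=0$ if $\chi<1$, and with
\begin{equation}\label{cell2}
\tfrac12(1-\nu_0)^2\xi''+\nu_0\xi'=1 .
\end{equation}
For $\omega\ge2$ we have $\nu_0=0$ and $\xi=\omega^2+\kappa(\chi)$. The function $\kappa$ so defined is continuous and strictly increasing on $[0,1]$, $\kappa(0)=0$, and $\kappa(1)$ is given by \eqref{kappa1}.
\end{lemma}

\begin{proof}
Let $\chi<1$. Then \eqref{cell} is equivalent to
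\[
\xi'=\mathcal P_\chi(\omega,\xi):=\max_{0\le\nu\le\chi}\frac{2(\omega-\nu\xi)}{(1-\nu)^2},
\]
with the same optimizer. Since $\mathcal P_\chi$ is Lipschitz, there is a unique solution, and it depends continuously on $\chi$. It satisfies $\xi'(0)=0$ and $\xi'\ge2\omega$, and $\xi_0=\omega^2$. For $\omega>0$ the unique maximizer is $\nu_0=\chi\wedge(2\omega/\xi-1)^+$. It equals $\chi$ near $0$, and it vanishes for $\omega\ge2$ because $\xi\ge\omega^2$. The envelope theorem gives $\xi\in C^2$ and \eqref{cell2}.

We have $\xi''(0)=2/(1-\chi)^2>0$. As long as $\xi''>0$, the ratio $\xi/\omega$ increases, so $\nu_0$ does not increase. Then \eqref{cell2} gives $(1-\nu_0\xi')'\ge-\nu_0\xi''\ge-C(1-\nu_0\xi')$. Hence $1-\nu_0\xi'$ never vanishes, and $\xi''>0$ everywhere.

For $\chi=1$, consider
\[
\Omega(\xi)=\int_0^\infty\frac{2\xi e^{-s}}{2+\xi s}\,ds=2e^{2/\xi}E_1(2/\xi).
\]
This function is smooth on $[0,\infty)$, with $\Omega'>0$ and $\Omega''<0$. Integration by parts gives $\Omega=\xi-\frac12\xi^2\Omega'$. The ratio $\Omega(\xi)/\xi$ decreases from $1$ to $0$, and equals $\frac12$ at $\xi=2/z_*$. Put $\omega_*=1/z_*$. Let $\xi_1=\Omega^{-1}$ on $[0,\omega_*]$, and $\xi_1=\omega^2+2\omega_*-\omega_*^2$ beyond $\omega_*$. Both pieces have value and slope $2\omega_*$ at $\omega_*$, so $\xi_1$ is $C^1$ and convex.

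On the first piece, $1-\xi_1/\xi_1'=2\omega/\xi_1-1\in[0,1]$, and \eqref{cell} is the differential equation for $\Omega$. On the second, convexity gives $\xi_1\ge2\omega=\xi_1'$, so $\nu_0=0$ and \eqref{cell} holds again. Differentiation gives \eqref{cell2} on each piece, whence $\xi_1''(\omega_*\pm)=2$. Taking $\nu=0$ in \eqref{cell} gives $\xi_1'\ge2\omega$, and hence $\omega_*\le2$. Thus $\kappa(1)=2\omega_*-\omega_*^2$, which is \eqref{kappa1}.

If $\chi<\bar\chi\le1$, the derivatives at $0$ show that $\xi_{\bar\chi}>\xi_\chi$ for small $\omega>0$. Since $\xi_{\bar\chi}'\ge\mathcal P_\chi(\omega,\xi_{\bar\chi})$, the strict inequality persists, and so $\kappa(\bar\chi)>\kappa(\chi)$. Finally, $\mathcal P_\chi$ is nonincreasing in $\xi$. For $\omega>0$ this gives $\xi_\chi'\ge\mathcal P_\chi(\omega,\xi_1)\uparrow\xi_1'$ as $\chi\uparrow1$. Monotone convergence shows that $\kappa$ is continuous at $1$.
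\end{proof}

\noindent{\bf Remark.} For $0<\chi<1$, equation \eqref{cell} is linear in $\xi(\omega)$ where $\nu_0=\chi$, and linear in the inverse function where $0<\nu_0<\chi$. Solving both parts gives $\kappa(\chi)=(2z-1)/z^2$, where $z\in(\frac12,1)$ and $z_0,z_1>0$ are determined by
\[
\frac{z_0}{1-e^{-z_0}}=\frac{1+\chi}{1-\chi},\quad z_1=\frac{2\chi(1+\chi)}{z_0(1-\chi)^2},\quad\frac{e^{-z}}z-2E_1(z)=(1+\chi)\frac{e^{-z_1}}{z_1}-2E_1(z_1).
\]
For instance, $\kappa(0.1)\approx0.23$ and $\kappa(0.5)\approx0.58$. This formula is not used below.

\subsection{The modified state process}

Fix $\chi\in(0,1]$ and a constant $A>0$ with $A\ne1$. Write $\kappa=\kappa(\chi)>0$. From now on, constants may depend on $\chi$ and $A$, and $\eps>0$ is sufficiently small.

Put $R=|\log\eps|^{2/3}$. We write $\tO(z)$ for a quantity bounded in absolute value by $e^{CR}z$. Since $e^{CR}$ grows more slowly than every power of $1/\eps$, we have $\tO(\eps^3)=o(\eps^2)$. The scale of the layer is a moving average of the jump size:
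\[
m(t)=A\eps\bar\jmath(t),\qquad\bar\jmath(t)=R^2\int_{t-R^{-2}}^tj(s\vee0)\,ds .
\]
Thus $\eps/C\le m\le\bar m:=A\eps\sup j$ and $\dot m=\tO(\eps)$. Let $\varphi(\omega)=\xi(\omega)-\omega^2$. This function is nondecreasing, with $\varphi(0)=0$ and $\varphi=\kappa$ on $[2,\infty)$. For $\Delta\ge0$, put $\omega=\Delta/m$ and
\begin{equation}\label{fnu}
f(t,\zeta)=F(t,\zeta)+am^2\varphi(\omega),\qquad\nu=\chi\wedge\Bigl(1-\frac f{mf'}\Bigr)^+,\qquad u=(1-\nu)f',
\end{equation}
with $\nu=\chi$ at $\Delta=0$. The function $f(t,\cdot)$ increases strictly from $0$ to $\infty$.

We use two rules for the position $\zeta^+\ge b(t)$ after a jump from $\zeta$. With $\check y=y\bigl(1+\theta\eps j(1-\nu)\bigr)$, they are
\[
\text{dual rule: }\ e^{-\theta\zeta^+}=\check y\wedge y_b(t),\qquad\text{primal rule: }\ f(t,\zeta^+)=\bigl(f(t,\zeta)-\eps ju\bigr)^+ .
\]
We call $\{\Delta\le2m\}$ \emph{the layer}, and we put $t_\eps=T-e^{-2nR}$. By Lemma \ref{reg}(a), $y_b$ and $\dot b$ are $\tO(1)$ on $[0,t_\eps]$.

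\begin{lemma}\label{layer}
Let $t<T$, $\Delta\ge0$ and $|\zeta|\le R$.
\begin{enumerate}
\item[(a)] In the layer we have $t\le t_\eps$. There, $f'$ and $\dot f$ are $\tO(\eps)$, and
\[
f'/m=a\xi'(\omega)+\tO(\eps),\qquad f''=a\xi''(\omega)+\tO(\eps),\qquad\nu=\nu_0(\omega)+\tO(\eps).
\]
\item[(b)] Outside the layer, $\nu=0$. For fixed $\eps$, $\nu$ is uniformly Lipschitz in $\zeta$. If $\chi=1$, then $1-\nu\le2\Delta/m$.
\item[(c)] Under either rule, $0\le\zeta-\zeta^+=\tO(\eps)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $t\le t_\eps$ and $0<\Delta\le1$, integrate Lemma \ref{reg}(c) and use $\xi\ge\omega^2$ and $\xi'\ge2\omega$. This gives
\begin{equation}\label{fexp}
f=am^2\xi\,(1+\tO(\Delta)),\qquad f'=am\xi'\,(1+\tO(\Delta)),\qquad f''=a\xi''+\tO(\Delta).
\end{equation}
For $t>t_\eps$ and $|\zeta|\le R+1$, Lemma \ref{reg} gives $\Delta\ge1$ and $F'\ge n(\mathcal He^{n\zeta}-g)\ge e^{-nR}/C$. Part (a) follows, using $\xi/\xi'\le\omega$ for $\nu$, and the bounds on $\dot F,\dot a,\dot b,\dot m$ for $\dot f$.

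The same estimates and the convexity of $F$ show that
\begin{equation}\label{slope}
f'\ge F'\ge\min(\Delta,\sqrt\eps)/C,\qquad f''=\tO(1),\qquad\text{for }\Delta>0,\ |\zeta|\le R+1 .
\end{equation}
If $2m\le\Delta\le\sqrt\eps$, then \eqref{fexp} gives
\[
\frac f{mf'}=\frac{\omega^2+\kappa}{2\omega}\,(1+o(1))\ge\Bigl(1+\frac\kappa4\Bigr)(1+o(1))>1 .
\]
If $\Delta\ge\sqrt\eps$, then $(F')^2=\int_b^\zeta2F'F''\le e^{CR}F$, and so $f/f'\ge e^{-CR}\sqrt\eps>m$. Thus $\nu=0$ outside the layer. In the layer, $\xi\le\omega\xi'\le(\xi')^2/2$. So $(f/f')'=1-ff''/(f')^2$ is bounded, and $f/(mf')\le2\omega$. This proves (b).

Part (c) is clear for the dual rule. For the primal rule, $\zeta-\zeta^+\le\Delta$ always holds. If $\Delta\ge e^{C_1R}\eps$ with $C_1$ large, then \eqref{slope} gives $f'\ge f'(t,\zeta)/2$ on $[\zeta-2\eps j,\zeta]$. In that case $\zeta-\zeta^+\le2\eps j$.
\end{proof}

Choose one of the two rules and define a process $\zeta(t)\ge b(t)$ as follows. It starts from the solution of $f(0,\zeta(0))=x$, and it moves to $\zeta^+$ at the jumps of $N$. Between jumps it solves
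\begin{equation}\label{sde}
d\zeta=\varsigma(1-\nu)dW+\Bigl[\lambda\eps j(1-\nu)+\tfrac\theta2\varsigma^2(1-\nu)^2\Bigr]dt+dL,\qquad dL=\frac\nu m\,dt+dL^r .
\end{equation}
Here $L^r$ is the continuous reflection term at $b$, and the coefficients are evaluated at $\zeta(t-)$. The process is stopped at
\[
\tau=T\wedge\inf\{t:|\zeta(t)|\ge R\ \text{ or }\ m(t)=\eps j(t)\}.
\]
By Lemma \ref{layer}(b), this is a reflected equation with Lipschitz coefficients, so it has a unique strong solution. On $[0,\tau]$ we have $m\le\eps j$ if $A<1$, and $m\ge\eps j$ if $A>1$.

The process spends zero time on the boundary. For $\chi<1$ this follows from the occupation times formula, since the diffusion coefficient is bounded away from zero. For $\chi=1$ and $t\le t_\eps$, the diffusion coefficient of $\Delta$ is at most $2\Delta/m$, and its drift is at least $1/(2m)-2\Delta/m^2$. Variation of constants shows that $\Delta>0$ strictly between jumps. In particular, $L^r=0$ when $\chi=1$.

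Let $Y=e^{-\theta\zeta}$. Since $\zeta(0)=\zeta_0+O(\eps^2)$, \eqref{V0} gives
\begin{equation}\label{start}
\Phi(0,Y(0))+xY(0)=V_0+O(\eps^4).
\end{equation}
Write $\check Y$ for the value of $\check y$ at $\zeta(t-)$. Equation \eqref{sde} was chosen so that
\begin{equation}\label{dY}
dY=-\theta Y_-\bigl[(1-\nu)dM+dL\bigr]+(Y-\check Y)dN .
\end{equation}
Apply It\^o's formula to $\Phi(t,Y)$, leaving aside the last term of \eqref{dY}. The reflection does not contribute, because $\Phi_y=0$ on the boundary. Expand the jump from $Y_-$ to $\check Y$ to second order, and use $\varsigma^2+\lambda\eps^2j^2=1$ and \eqref{dualpde}. The resulting drift is
\begin{equation}\label{drift}
-\tU(t,Y)-lY+\mathcal R+\tO(\eps^3),\qquad\mathcal R:=\theta Y\nu\Bigl[\frac Fm-\Bigl(1-\frac\nu2\Bigr)F'\Bigr].
\end{equation}

\begin{lemma}\label{average}
Under either rule,
\[
\PP(\tau<T)=O(\eps^3),\quad\E\int_0^\tau\one_{\{\Delta\le2m\}}dt=\tO(\eps),\quad\E\int_0^\tau\mathcal R\,dt=-\kappa A^2\mathcal K\eps^2+o(\eps^2).
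\]
\end{lemma}

\begin{proof}
\emph{Step 1: the exit probability.} Put $G=\zeta-L$. Since $\zeta\ge b$ and $L$ increases only in the layer,
\begin{equation}\label{skor}
0\le L(t)-\sup_{s\le t}\bigl(b(s)-G(s)\bigr)^+\le2\bar m,\qquad t\le\tau .
\end{equation}
As $b$ is bounded above, $|\zeta|\le C+2\sup|G|$. The process $G$ has bounded drift and diffusion coefficients, and its jumps add up to $\tO(\eps)N(T)$. Hence $\PP(|\zeta(\tau)|\ge R)\le Ce^{-R^2/C}+O(\eps^3)$.

The equality $m=\eps j$ requires $j$ to move by a fixed amount within a time $R^{-2}$. The functions $j$ and $\eta$ are Lipschitz, and $\sup|Z|\le C(1+\sup|W_1|)$. Gaussian tail bounds show that this event has probability at most $CR^2e^{-R^2/C}$. Since $R^2=|\log\eps|^{4/3}$, the first claim follows.

\emph{Step 2: the time in the layer.} Taking expectations in $L=\zeta-G$ gives $\E L(\tau)=\tO(1)$. Therefore
\begin{equation}\label{nuint}
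\E\int_0^\tau\nu\,dt=\tO(\eps).
\end{equation}
Apply It\^o's formula on $[0,\tau\wedge t_\eps]$ to $\bar m\bigl((3-\Delta/\bar m)^+\bigr)^3$. This convex function of $\Delta\ge0$ is $O(\eps)$ and has a bounded first derivative. Its second derivative is at least $6/\bar m$ in the layer. It follows that $\E\int_0^\tau(1-\nu)^2\one_{\{\Delta\le2m\}}dt=\tO(\eps)$. The second claim now follows from \eqref{nuint} and $1\le(1-\nu)^2+2\nu$.

\emph{Step 3: averaging across the layer.} Let $h(\omega)=-\int_\omega^\infty(\kappa-\varphi)$. Then $h=0$ on $[2,\infty)$, $h'=\omega^2+\kappa-\xi$ and $h'(0)=\kappa$. Equation \eqref{cell} gives the identity
\begin{equation}\label{poisson}
\tfrac12(1-\nu_0)^2h''+\nu_0h'=\nu_0\bigl[\omega^2-(2-\nu_0)\omega\bigr]+\kappa\nu_0 .
\end{equation}
Outside the layer $\mathcal R=0$. In the layer, Lemmas \ref{reg}(c) and \ref{layer}(a) give
\begin{equation}\label{Rexp}
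\mathcal R=\theta y_bam\,\nu_0\bigl[\omega^2-(2-\nu_0)\omega\bigr]+\tO(\eps^2).
\end{equation}
Apply It\^o's formula on $[0,\tau\wedge t_\eps]$ to $\theta y_bam^3h(\Delta/m)$. This process and its jumps are $\tO(\eps^3)$. The time derivatives of $a,b,m$, the bounded drift in \eqref{sde}, and the replacement of $\nu,\varsigma$ by $\nu_0,1$ each contribute $\tO(\eps^2)\one_{\{\Delta\le2m\}}dt$. By Step 2,
\[
\E\int_0^\tau\theta y_ba\Bigl\{m\bigl[\tfrac12(1-\nu_0)^2h''+\nu_0h'\bigr]dt+\kappa m^2dL^r\Bigr\}=\tO(\eps^3).
\]
Insert \eqref{poisson} and \eqref{Rexp}, and use Step 2 again. We obtain
\begin{equation}\label{RL}
\E\int_0^\tau\mathcal R\,dt=-\kappa A^2\eps^2\,\E\int_0^{\tau\wedge t_\eps}\theta y_ba\bar\jmath^{\,2}dL+\tO(\eps^3).
\end{equation}

\emph{Step 4: the limit of $L$.} By \eqref{sde}, \eqref{nuint} and Doob's inequality, $\E\sup_{t\le\tau}|G-G^0|=\tO(\sqrt\eps)$. By \eqref{skor}, the same bound holds for $L-L^0$. On $[0,t_\eps]$, both the supremum and the total variation of $\theta y_ba\bar\jmath^{\,2}$ are $\tO(1)$. Integration by parts shows that replacing $L$ by $L^0$ changes the last expectation in \eqref{RL} by $\tO(\sqrt\eps)$. After this replacement, the expectation tends to $\mathcal K$, by Step 1 and bounded convergence for the finite measure $\theta y_b\,dL^0d\PP$.
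\end{proof}

\subsection{The two bounds}

We first construct the martingale measure.

\begin{proposition}\label{upper}
Let $A<1$. There are bounded predictable processes $\psi=\psi_\eps>0$ with $\chi^\psi\le\chi+C\eps^2$ such that
\[
V_\eps^\psi\le V_0-\kappa(\chi)A^2\mathcal K\eps^2+o(\eps^2).
\]
\end{proposition}

\begin{proof}
Use the dual rule. After $\tau$, set $\nu=0$ and continue $Y$ by $dY=-\theta Y_-dM$. Define
\[
\psi=1+\theta\eps j(1-\nu)+\frac{\theta\nu}{\lambda\eps j}.
\]
By \eqref{density}, $\chi^\psi=\nu+\lambda\eps^2j^2(1-\nu)$ and $\theta^\psi=\theta\varsigma(1-\nu)$. Before $\tau$ and between jumps,
\[
d\log(Y/\Lambda^\psi)=-\theta\nu\Bigl(\frac1m-\frac1{\eps j}\Bigr)dt-\theta\,dL^r\le0 .
\]
At a jump, $Y/Y_-\le\psi$. After $\tau$, the ratio $Y/\Lambda^\psi$ is constant. So this ratio is nonincreasing, and Lemma \ref{weak} applies.

On $\{\tau<T\}$, the part of \eqref{dualbound} that arises after $\tau$ has conditional expectation $\tO(1)$. Also $\Phi(\tau,Y(\tau))=\tO(1)$. By the first claim of Lemma \ref{average},
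\[
V^\psi_\eps\le xY(0)+\E\Bigl[\int_0^\tau\bigl(\tU(t,Y)+lY\bigr)dt+\Phi(\tau,Y(\tau))\Bigr]+\tO(\eps^3).
\]
Under the dual rule, $\Phi(t,Y)=\Phi(t,\check Y)$ at jumps. Hence \eqref{drift} is the full drift of $\Phi(t,Y)$. By \eqref{start}, the right side equals $V_0+\E\int_0^\tau\mathcal R\,dt+\tO(\eps^3)$. Lemma \ref{average} completes the proof.
\end{proof}

We next construct a plan that matches this bound.

\begin{proposition}\label{lower}
Let $A>1$. For each small $\eps$ there is a plan that is $\psi$-admissible for all $\psi$ with $\chi^\psi\le\chi$, such that
\[
J(q,X)=V_0-\kappa(\chi)A^2\mathcal K\eps^2+o(\eps^2).
\]
If $\chi=1$, this plan is admissible.
\end{proposition}

\begin{proof}
\emph{The plan.} Use the primal rule. On $[0,\tau]$, put $X=f(t,\zeta)$, take $u$ from \eqref{fnu}, and set
\[
\phi=(\eps ju-X_-)^+,\qquad\Pi=\theta\chi(u-X_-/m)^+=\theta\nu(u-X_-/m).
\]
The last equality follows from \eqref{fnu} in each of the cases $\nu=0$, $0<\nu<\chi$ and $\nu=\chi$. One may think of $\phi$ as cover against the next jump, and of $\Pi$ as the loading paid for it. Since $\eps j\le m$,
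\begin{equation}\label{loading}
\theta\chi\phi/(\eps j)\le\Pi .
\end{equation}
Both $\phi$ and $\Pi$ vanish outside the layer. In the layer, $\phi=\tO(\eps^2)$ and $\Pi=\tO(\eps)$. If $\chi=1$, then $u=\min(f',X_-/m)$, so $\phi=\Pi=0$ everywhere.

We have $f'dL^r=0$, because $f'$ vanishes on the boundary when $\chi<1$, and $L^r=0$ when $\chi=1$. It\^o's formula and the primal rule give
\begin{equation}\label{dX}
dX=(l-q-\Pi)dt+u(\theta\,dt+dM)+\phi\,d\tilde N,
\end{equation}
provided that we define
\[
q=l+\theta u-\Pi-\lambda\phi-\dot f-\frac{\nu f'}m-\frac12\varsigma^2(1-\nu)^2(f''+\theta f').
\]
Outside the layer, $f=F+\kappa am^2$ and $\nu=0$, so \eqref{pde} gives $q=we^{n\zeta}+\tO(\eps^2)$. In the layer, Lemma \ref{layer}(a) and \eqref{cell2} give $q=l-a+\tO(\eps)=we^{n\zeta}+\tO(\eps)$. Thus
\begin{equation}\label{qI}
q=I(t,Y)+\tO(\eps^2)+\tO(\eps)\one_{\{\Delta\le2m\}}.
\end{equation}
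Since $I(t,Y)\ge e^{-CR}$, we have $q/I\to1$ uniformly. In particular, $q>0$. After $\tau$, set $u=\phi=\Pi=0$ and $q=l/2$.

\emph{Admissibility.} By construction $X\ge0$. Under $\QQ^\psi$, the process $\theta t+M$ is a local martingale, so $\Sigma$ has drift $\lambda(\psi-1)\phi-\Pi$. This is nonpositive by \eqref{loading} whenever $\chi^\psi\le\chi$. If $\chi=1$, then \eqref{dX} is \eqref{wealth}.

\emph{Expected utility.} Put $\Psi(t,y,x)=\Phi(t,y)+xy$. Leaving aside the last term of \eqref{dY}, the drift of $XY$ is
\[
Y\Bigl[l-q-\Pi+\theta\nu\Bigl(u-\frac Xm\Bigr)+\lambda\phi\,\theta\eps j(1-\nu)\Bigr]=Y(l-q)+\tO(\eps^3).
\]
Here we used $X\,dL^r=0$. At each jump, the term left aside adds $\Psi(t,Y,X)-\Psi(t,\check Y,X)$, where $X$ and $Y$ are the values after the jump. We claim that this difference is $\tO(\eps^3)$.

Indeed, $Y-\check Y=\tO(\eps)$ by Lemma \ref{layer}(c), and $\Psi_y=X-F$ is monotone in $y$. At $y=Y$ it equals $f-F=O(\eps^2)$. At $y=\check Y$, Taylor's formula shows that $F$ takes the value
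\[
F(t,\zeta_-)-\eps j(1-\nu)F'(t,\zeta_-)+\tO(\eps^2)=X_--\eps ju+\tO(\eps^2)=X+\tO(\eps^2),
\]
because $f-F=O(\eps^2)$, $f'-F'=O(\eps)$ and $\phi=\tO(\eps^2)$. So $\Psi_y=\tO(\eps^2)$ between $Y$ and $\check Y$, which proves the claim. Together with \eqref{start} and \eqref{drift}, this gives
\begin{equation}\label{EPsi}
\E\,\Psi(\tau,Y(\tau),X(\tau))=V_0+\E\int_0^\tau\bigl[\mathcal R-\tU(t,Y)-qY\bigr]dt+\tO(\eps^3).
\end{equation}

By Taylor's formula, $\tU(t,Y)+qY-U(t,q)=\tO\bigl((q-I(t,Y))^2\bigr)$. By \eqref{qI} and Lemma \ref{average}, the expected integral of this quantity over $[0,\tau]$ is $\tO(\eps^3)$. On $\{\tau=T\}$ we have $X(T)=I_T(Y(T))+O(\eps^2)$, so $\Psi(T,Y(T),X(T))=U_T(X(T))+\tO(\eps^4)$. On $\{\tau<T\}$,
\[
X(T)=X(\tau)+\tfrac12g(\tau)\ge\tfrac12\mathcal H(\tau)e^{n\zeta(\tau)} .
\]
So both $\Psi$ at $\tau$ and the utility received after $\tau$ are $\tO(1)$ on this event, which has probability $O(\eps^3)$. Hence \eqref{EPsi} yields $J(q,X)=V_0+\E\int_0^\tau\mathcal R\,dt+\tO(\eps^3)$. Lemma \ref{average} completes the proof.
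\end{proof}

The two propositions combine to give our main result.

\begin{theorem}\label{main}
Assume ${\bf(A_1)}$ and ${\bf(A_2)}$. Let $\mathcal K\in(0,\infty)$ be given by \eqref{K}, and $\kappa$ by Lemma \ref{celllemma}. As $\eps\downarrow0$, the following hold.
\begin{enumerate}
\item[(i)] $V_\eps=V_0-\kappa(1)\mathcal K\eps^2+o(\eps^2)$.
\item[(ii)] For every fixed $\chi\in(0,1]$,
\[
\inf_{\psi:\ \chi^\psi\le\chi}V^\psi_\eps-V_\eps=\bigl(\kappa(1)-\kappa(\chi)\bigr)\mathcal K\eps^2+o(\eps^2).
\]
The leading coefficient is positive if and only if $\chi<1$.
\item[(iii)] If $\eps\|\psi_\eps\|_\infty\to0$, then
\[
V_\eps^{\psi_\eps}-V_\eps\ge\kappa(1)\mathcal K\eps^2+o(\eps^2),
\]
with equality for the process $\hat\psi$ of \eqref{psihat}. In particular, for small $\eps>0$, no OBPI plan for $\psi_\eps$ is admissible.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $V_\eps(\chi)$ for the infimum in (ii). Proposition \ref{lower}, with $A\downarrow1$, gives
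\[
\limsup_{\eps\downarrow0}\eps^{-2}\bigl(V_0-V_\eps(\chi)\bigr)\le\kappa(\chi)\mathcal K,\qquad\limsup_{\eps\downarrow0}\eps^{-2}(V_0-V_\eps)\le\kappa(1)\mathcal K .
\]
Apply Proposition \ref{upper} with some $\chi_1\in(0,\chi)$ in place of $\chi$. Letting $A\uparrow1$ and $\chi_1\uparrow\chi$, and using the continuity of $\kappa$, we get
\[
\liminf_{\eps\downarrow0}\eps^{-2}\bigl(V_0-V_\eps(\chi)\bigr)\ge\kappa(\chi)\mathcal K .
\]
Since $V_\eps\le V_\eps(1)$, this proves (i) and (ii).

In (iii), for each $\chi>0$ we have $\chi^{\psi_\eps}\le\chi$ when $\eps$ is small. The inequality follows from (ii) as $\chi\downarrow0$. By Lemma \ref{weak}, an OBPI plan for $\psi_\eps$ has utility $V_\eps^{\psi_\eps}>V_\eps$, so it cannot be admissible.

It remains to show that $V_\eps^{\hat\psi}\le V_0+o(\eps^2)$. Apply Lemma \ref{weak} with
\[
Y=e^{-\theta(G+L)},\qquad G=-\theta^{-1}\log(y_0\Lambda^{\hat\psi}),\qquad L(t)=\sup_{s\le t}\bigl(b(s)-G(s)\bigr)^+ .
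\]
The increments of $L$ do not affect $\Phi(t,Y)$, since $\Phi(t,\cdot)$ is constant on $[y_b(t),\infty)$. By \eqref{density} and \eqref{psiexp}, $(\theta^{\hat\psi})^2+\lambda(\hat\psi-1)^2=\theta^2+O(\eps^3)$. So It\^o's formula and \eqref{dualpde} show that the drift of $\Phi(t,Y)+\int(\tU+lY)dt$ is bounded by $C\eps^3e^{C\sup|G|}$. The exponential moments of $\sup|G|$ are bounded uniformly in $\eps$. Hence $V_\eps^{\hat\psi}\le V_0+O(\eps^3)$.
\end{proof}

\noindent{\bf Remark.} Adding a volatility risk premium to the measures $\QQ^\psi$ does not lower the bound in (ii). The admissibility argument in Proposition \ref{lower} uses only that $\theta t+M$ is a local martingale and that $N$ has intensity $\lambda\psi$.

\medskip
\noindent{\bf Remark.} Take $\chi=1$ in Proposition \ref{lower} and let $A\downarrow1$ slowly enough as $\eps\downarrow0$. By (i), the resulting admissible plans are optimal up to $o(\eps^2)$. Outside the layer they invest as in Section 3, after setting aside the reserve
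\[
\kappa(1)\,a\,m^2\approx0.5914\,a(t)\,\gamma^2/v^2 .
\]
Close to the floor they hold the exposure $X/m$, which is nearly the largest one that survives a jump. The measure $\theta y_b\,dL^0$ is the Lagrange multiplier of the guarantee at $\eps=0$. So the loss in (i) is this reserve, valued at the shadow price of the floor.

\section{Conclusion}

Under ${\bf(A_1)}$ and ${\bf(A_2)}$, pricing the insurance with the measure of \cite{GK} overstates the attainable utility by $\kappa(1)\mathcal K\eps^2+o(\eps^2)$. Measures that attribute at most a share $\chi$ of the equity premium to jumps can remove the fraction $\kappa(\chi)/\kappa(1)$ of this error, and no more. The results are asymptotic in the jump size. We have not treated a stochastic Sharpe ratio, a floor that is positive at maturity, or a floor that depends on the controls.

\end{document}
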